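# A Parallelogram Proof of Micchelli's Theorem on Optimal Algorithms

Claude

*Autonomous unpublished manuscript*

Micchelli showed that, for linear estimation in finite dimensional Hilbert spaces, orthogonal projection minimizes the average of a convex, strictly increasing, continuously differentiable function of the squared error relative to a unitarily invariant measure. We obtain this result, with uniqueness when the minimum is finite, by integrating one consequence of the parallelogram law. No derivative, variational integral or conditional measure is used. The proof also covers centered Gaussian measures with injective covariance on separable Hilbert spaces. Short proofs of his theorems on the worst case and on optimal information are included.

## BACKGROUND AND SETTING

The purpose of this note is to simplify the proof of the main theorem of Micchelli [4, Theorem 1]. That theorem extends a mean square result of Traub, Wasilkowski, and Woźniakowski [8], and is set in the model of optimal estimation described in [5].

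The ingredients of our proof are old. The reflection is the one used in [4]. Pairing a point with its reflection is also, as I recall their arguments, the method of Wasilkowski and Woźniakowski [10, 11] for the mean square error. Applying a convex function to the parallelogram law is familiar from the inequalities of Clarkson [1] and Lamperti [3]. Our point is that this last step, integrated once, is the whole proof, uniqueness included. A comparison with the earlier proofs follows Theorem 1.

Let $X$ and $Z$ be real Hilbert spaces and $U:X\to Z$ a bounded linear operator. We must estimate $Ux$ from $Ix$, where the *information operator* $I$ is a bounded linear map of $X$ onto $\mathbb R^n$. An *algorithm* is an arbitrary map $A:\mathbb R^n\to Z$, and its estimate is $AIx$.

Let $Q=I^*(II^*)^{-1}I$ be the orthogonal projection onto the range of $I^*$. Then $P=1-Q$ is the orthogonal projection onto $\ker I$. The algorithm we study is

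$$A_0=UI^*(II^*)^{-1},\qquad\text{for which}\quad A_0I=UQ. \tag{1}$$

The reflection $R=Q-P$ is an isometry, and $IR=I$ because $IP=0$. Every algorithm $A$ therefore returns the same estimate at $x=Qx+Px$ and at $Rx=Qx-Px$. If we write

$$u=UPx=Ux-A_0Ix,\qquad v=UQx-AIx=A_0Ix-AIx,$$

its errors at these two points are

$$Ux-AIx=v+u,\qquad URx-AIRx=v-u. \tag{2}$$

## AVERAGE CASE OPTIMALITY: THE FINITE DIMENSIONAL CASE

Here $X$ and $Z$ are finite dimensional. Let $f:[0,\infty)\to\mathbb R$ be convex and strictly increasing. Let $\mu$ be a Borel measure on $X$, not necessarily finite, which is *unitarily invariant*, that is, preserved by every linear isometry of $X$. For $F=(f,d\mu)$, the $F$-error of an algorithm is

$$E_F(A)=\int_X f(\|Ux-AIx\|^2)\,d\mu(x).$$

Errors are compared whenever the integrals exist, infinite values being allowed.

**THEOREM 1.** *For such a pair $F$, we have $E_F(A)\ge E_F(A_0)$ for every algorithm $A$. If $E_F(A_0)$ is finite, equality holds only when $AI=A_0I$ almost everywhere.*

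*Proof.* By the parallelogram law, the mean of $\|v+u\|^2$ and $\|v-u\|^2$ is $\|u\|^2+\|v\|^2$. Since $f$ is convex and increasing,

$$\tfrac12 f(\|v+u\|^2)+\tfrac12 f(\|v-u\|^2)\ \ge\ f(\|u\|^2+\|v\|^2)\ \ge\ f(\|u\|^2). \tag{3}$$

By (2) and the invariance of $\mu$ under $R$, the left side has integral $E_F(A)$. The right side has integral $E_F(A_0)$. If these integrals are finite and equal, then equality holds throughout (3) almost everywhere. As $f$ is strictly increasing, this forces $v=0$ almost everywhere. ∎

The differentiability assumed in [4] has not been used. Finiteness is tacit there, and uniqueness fails without it. For example, take $f(t)=e^t$, $d\mu=e^{-\|x\|^2}dx$, $U=1$ and $\ker I\ne0$. Then $A_0$, and hence every algorithm, has infinite error.

I know of three earlier routes to the theorem for general $f$.

(a) *Linearization.* The proof in [4] bounds $f$ below by its tangent at $\|u\|^2$. This introduces the two further integrals

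$$\int_X f'(\|u\|^2)(u,v)\,d\mu,\qquad \int_X f'(\|u\|^2)\|v\|^2\,d\mu.$$

The first must be shown to exist and to vanish. Uniqueness is drawn from the second, which gives no information where $f'(\|u\|^2)=0$. For $f(t)=t^2$, for instance, the set where $u=0$ needs a separate argument. Neither integral arises in our proof, and there is no exceptional case.

(b) *Invariant functionals.* The section "Main Point" of [4] treats an abstract error functional satisfying three axioms. The argument is very short, but does not give uniqueness. To reach the whole theorem, one verifies the axioms, proves that $z\mapsto f(\|z\|^2)$ is strictly convex, and examines equality. The strict convexity step alone amounts to (3), and we use it without the surrounding framework.

(c) *Conditioning.* One may disintegrate $\mu$ over the data, prove that the conditional measures are symmetric, and minimize each conditional error. See [9] for the Gaussian setting and [7] for the reduction to conditional errors. Our proof needs neither the existence nor the symmetry of these measures.

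The gain is one of economy, and I claim no new principle. For optimality alone, without uniqueness, argument (b) is about as short as ours. For $f(t)=t$, our proof is the usual mean square computation.

Only invariance under $R$ was needed, so Theorem 1 holds for $g\,d\mu$ whenever $g\ge0$ is Borel and $g(Rx)=g(x)$. Inaccurate information is covered as well. Given a unitarily invariant measure on $X\oplus\mathbb R^n$, apply the theorem to the operators $(x,e)\mapsto Ux$ and $(x,e)\mapsto Ix-e$. Formula (1) then gives the optimal algorithm $UI^*(II^*+1)^{-1}$.

One remark following the theorem in [4] requires correction. It asserts that $P_MA_0$ is optimal among algorithms with values in a subspace $M\subset Z$, where $P_M$ is the orthogonal projection onto $M$. For $f(t)=t$, this follows from Pythagoras' theorem and Theorem 1 applied to $P_MU$. For $f(t)=t^2$ it can fail. Give $x=(q,p)\in\mathbb R^2$ the standard Gaussian distribution, and let

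$$Ix=q,\qquad Ux=(p,p+q),\qquad M=\mathbb R\times\{0\}.$$

Then $P_MA_0=0$. The algorithm $q\mapsto(cq,0)$ has error $\int((p-cq)^2+(p+q)^2)^2\,d\mu$, whose derivative at $c=0$ is $-8\int p^2q^2\,d\mu=-8$. It therefore improves on $P_MA_0$ for small $c>0$.

## AVERAGE CASE OPTIMALITY: THE INFINITE DIMENSIONAL CASE

Now let $X$ be separable and $Z$ any real Hilbert space. Let $\mu$ be a centered Gaussian measure on $X$ with injective covariance operator $S$. We use two standard facts (see [2]): the characteristic functional of $\mu$ is $w\mapsto\exp(-\frac12(Sw,w))$, and a Borel probability measure on $X$ is determined by its characteristic functional.

In this section only, put

$$Q=SI^*(ISI^*)^{-1}I,\qquad A_0=USI^*(ISI^*)^{-1},$$

with $P=1-Q$ and $R=Q-P$. The inverse exists because $S$ is positive definite and $I^*$ is injective.

Give $X_0=\sqrt S X$ the inner product $(\sqrt Sx,\sqrt Sy)_0=(x,y)$. The adjoint of $I|_{X_0}$ is then $SI^*$, so $Q|_{X_0}$ is the orthogonal projection onto the range of that adjoint. Thus $A_0$ is the algorithm intended in [4].

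We still have $A_0I=UQ$ and $IP=0$, so (2) holds. Moreover, $Q^2=Q$ and $QS=SQ^*$, whence

$$RSR^*=R^2S=S.$$

Consequently $R$ preserves the characteristic functional of $\mu$, and hence $\mu$ itself. The proof of Theorem 1 now applies without change. For convex, strictly increasing $f$, the algorithm $A_0$ is optimal, and it is unique almost everywhere when its error is finite.

## WORST CASE OPTIMALITY

We return to definition (1), with $X$ of any dimension, and allow $U$ to be any linear map into a normed space $Z$. For a nonnegative function $f(s,t)$ on $[0,\infty)^2$, set

$$E_f(A)=\sup\{f(\|Ux-AIx\|,\|x\|):x\in X\}.$$

A function given only for $s,t>0$ is extended by zero.

The next result is proved in [4, Theorem 2] by matching a lower and an upper bound, under the added assumption that $f$ is convex in $s$. Identity (2) gives it in one step.

**THEOREM 2.** *If $f(s,t)$ is nondecreasing in $s$ for each $t$, then $E_f(A)\ge E_f(A_0)$ for every algorithm $A$.*

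*Proof.* The triangle inequality gives $\|u\|\le\max(\|v+u\|,\|v-u\|)$. Since $\|Rx\|=\|x\|$, it follows from (2) that $f(\|u\|,\|x\|)\le E_f(A)$. Take the supremum over $x$. ∎

## MAIN POINT

Both theorems hold because $A_0$ is already optimal on each pair $\{x,Rx\}$. One may ask whether some weaker property of the measure than invariance under $R$ would suffice in Theorem 1. Under a moment condition, none would.

**PROPOSITION.** *Let $X$ be finite dimensional, fix $I$, and let $\mu$ be a finite Borel measure with $\int\|x\|^4d\mu<\infty$. Suppose that $A_0$ in (1) is optimal for every linear functional $U$ and every convex, strictly increasing, continuously differentiable $f$. Then $R$ preserves $\mu$.*

*Proof.* The function $c(t)=\cos\sqrt t$ satisfies $c'(t)=-\frac12\int_0^1c(s^2t)\,ds$. Hence $|c'|\le\frac12$ and $|c''|\le\frac1{12}$ on $[0,\infty)$, so both $t+t^2$ and $t+t^2+c(t)$ are admissible choices of $f$.

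Take $Ux=(w,x)$ and $A=A_0-\varepsilon g$, where $g:\mathbb R^n\to\mathbb R$ is bounded and continuous. For both choices of $f$, the derivative of $E_F(A)$ vanishes at $\varepsilon=0$. The moment condition permits differentiation under the integral. Subtracting the two resulting equations gives

$$\int_X g(Ix)\sin\big((w,Px)\big)\,d\mu(x)=0.$$

Choose $g(y)=\cos(A_0y)$ and then $g(y)=\sin(A_0y)$. Since $A_0Ix=(w,Qx)$, we obtain

$$\int_X\big(e^{i(w,x)}-e^{i(w,Rx)}\big)\,d\mu=2i\int_Xe^{i(w,Qx)}\sin\big((w,Px)\big)\,d\mu=0.$$

Thus $\mu$ and its image under $R$ have the same Fourier transform, and so coincide. ∎

## OPTIMAL INFORMATION

Finally, we let $I$ vary in the setting of Theorem 1, with $f\ge0$. For $f(t)=t^p$, $p>1$, the best choice is found in [4, Theorem 3] by means of Mirsky's theorem on unitarily invariant norms [6]. The classical dimension count behind eigenvalue interlacing is enough. Related results for Gaussian measures appear in [9].

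Let $m=\dim X\ge n$. Let $y_1,\dots,y_m$ be orthonormal eigenvectors of $U^*U$, with eigenvalues $\sigma_1\ge\dots\ge\sigma_m$. Define

$$I_{\rm opt}x=((y_1,x),\dots,(y_n,x)),\qquad A_{\rm opt}(a)=\sum_{j=1}^na_jUy_j. \tag{4}$$

Then $A_{\rm opt}$ is the algorithm (1) for $I_{\rm opt}$.

Consider any $I$ of rank at most $n$, with $P$ the orthogonal projection onto its kernel. Let $w_1,\dots,w_m$ be orthonormal eigenvectors of $PU^*UP$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_m\ge0$.

For $1\le j\le m-n$, the requirements $Iz=0$ and $z\perp w_1,\dots,w_{j-1}$ impose at most $n+j-1$ linear conditions. Some unit vector $z$ in the span of $y_1,\dots,y_{n+j}$ satisfies them, and so

$$\sigma_{n+j}\le\|Uz\|^2=\|UPz\|^2\le\lambda_j.$$

Let $W$ be the isometry carrying $y_{n+1},\dots,y_m,y_1,\dots,y_n$ to $w_1,\dots,w_m$, in that order. For every $x$,

$$\|UPWx\|^2\ge\sum_{j=1}^{m-n}\sigma_{n+j}(y_{n+j},x)^2=\|Ux-A_{\rm opt}I_{\rm opt}x\|^2.$$

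Apply $f$ and integrate. Because $W$ preserves $\mu$, the left side yields $E_F(A_0)$ for the information $I$. Together with Theorem 1, this proves the following.

**THEOREM 3.** *Let $X$ and $Z$ be finite dimensional, $n\le\dim X$, $\mu$ unitarily invariant, and $f$ nonnegative, convex and strictly increasing. The pair (4) minimizes the $F$-error over all linear information operators of rank at most $n$ and all algorithms. If the minimum is finite, $A_{\rm opt}$ is the only optimal algorithm for $I_{\rm opt}$, up to equality almost everywhere.*
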